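# A Data-Rate Theorem for Stealthy Sensor Attacks on Plants with Bounded Nonlinearities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much run-time information an additive sensor attack needs to destabilize a plant while remaining stealthy from every intrusion detector. The plant is an unstable linear system plus a bounded Lipschitz nonlinearity, with Gaussian noise and full-state sensing. The controller is Lipschitz and makes the loop globally incrementally exponentially stable. We first show that a finite average number of bits per sample suffices for a strictly stealthy attack. We then show that, for every nonconstant nonlinearity and almost every linear part, a positive rate is necessary, even for adaptive and randomized attackers. Finally, if the nonlinearity flattens at infinity and the loop is differentiable at its operating point, we determine the small-noise limit of the optimal information rate as the value of a convex program. A scalar case study gives explicit bounds.

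## I. Introduction

An attacker who adds a signal to the sensors of a control system may be unable to observe that system well. Reading and corrupting signals are separate resources [4], so a vulnerability analysis should establish how much of each an attack needs.

For unstable linear time-invariant (LTI) plants, a stealthy attack can be computed offline [5]. Khazraei and Pajic [1] extended the vulnerability analysis to nonlinear plants and arbitrary detectors. However, their attack reads the exact state at every step, and they left open how far this access can be reduced. In [2], they allow a state estimate, with a stealthiness level that depends on its accuracy. A state-free attack is given in [3], but its guarantee does not extend to arbitrarily large impact on nonlinear plants. Other works relate undetectable or transferable attacks to symmetries of the dynamics [6], [7]. To our knowledge, no earlier result bounds from below the information rate needed by every stealthy destabilizing attack.

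The corresponding question for controllers is well studied. The rate needed to stabilize an LTI plant is set by its unstable eigenvalues [8]. Finite rates impose Bode-like limits [9], and the least directed information for a given LQG cost solves a convex program [10]. An attacker must instead reproduce the entire law of the measurements, as in output-constrained source coding [11], and must do so causally inside a feedback loop.

In this work, we consider dynamics $f(x)=Ax+g(x)$ with $A$ unstable and $g$ bounded and Lipschitz, under the sensing and stability assumptions of Section III. Let $R_\sigma(\epsilon)$, $0\le\epsilon<1$, be the least information rate of an $\epsilon$-stealthy additive attack that makes the state diverge at noise level $\sigma$. Our contributions are threefold.

1. $R_\sigma(0)<\infty$. Thus, finite messages can replace the exact state used in [1], with strict stealthiness (Theorem 1).
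2. For every nonconstant $g$ and almost every $A$, $R_\sigma(\epsilon)\ge(1-\epsilon)c_0>0$. If $g$ flattens at infinity, no $A$ is excluded. Thus, state access cannot be reduced to zero rate, however weak the nonlinearity (Theorem 2).
3. If $g$ flattens at infinity and the loop is differentiable at the origin, then $R_\sigma(\epsilon)\to(1-\epsilon)\mathcal R$ as $\sigma\to0$, with $\mathcal R$ given by a frequency-domain convex program (Theorem 3).

We use two known ideas: reporting a simulated trajectory (see, e.g., [12]), and the Erdős–Kahane counting argument for Bernoulli convolutions (see [13]), which we adapt to matrices and approximate periods.

Section II collects preliminaries, Section III gives the model, and Section IV formalizes the attack requirements. Section V proves the theorems, Section VI presents a case study, and Section VII concludes.

*Notation.* We write $z^t=(z_0,\dots,z_t)$, and $\|\cdot\|$ is the Euclidean or operator norm. Mutual information $I$, differential entropy $h$ and divergence $KL$ are in nats. Filters are functions of the delay variable $\zeta$, and $\oint$ is the average over $|\zeta|=1$. The *power* of a sequence $z$ is $\limsup_T T^{-1}\sum_{t\le T}\|z_t\|^2$. Its *empirical autocovariances* are $T^{-1}\sum_{t\le T}z_tz_{t-j}^\top$.

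## II. Preliminaries

**Definition 1** ([17], [1]). A system $X_t=\Phi(X_{t-1},W_t)$ is *globally incrementally exponentially stable* (GIES) if, for some $\kappa>0$ and $\rho\in(0,1)$, any two solutions with the same input satisfy $\|X_t-X_t'\|\le\kappa\rho^t\|X_0-X_0'\|$.

We use the following results.

**(F1) Donsker–Varadhan inequality.** For measurable $\Lambda\ge0$, $I(U;V)\ge\mathbb E\Lambda(U,V)-\log\mathbb Ee^{\Lambda(U,V')}$, where $V'$ is a copy of $V$ independent of $U$.

**(F2) Talagrand's inequality [14].** Any law $\mu$ on $\mathbb R^n$ has a coupling with $\mathcal N(0,I)$ whose mean squared distance is at most $2KL(\mu\|\mathcal N(0,I))$.

**(F3) Szegő's formula [15].** Let a stationary process have a bounded, uniformly positive definite spectral density $S$. Its one-step linear prediction error covariance has log-determinant $\oint\log\det S$. The log-determinant of the covariance of $T$ consecutive samples, divided by $T$, tends to the same value.

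**(F4) Channel simulation [16].** Suppose an encoder sees $U$ and shares side information $W$ and an independent random seed with a decoder. The decoder can generate $V$ with any prescribed law given $(U,W)$ from a prefix-free message of mean length at most $i+\log_2(i+1)+5$ bits. Here $i=I(U;V\mid W)$ in bits.

We also use that a *shear*, meaning a map $z_t\mapsto z_t+\varphi_t(z^{t-1})$, preserves volume and differential entropy.

## III. System Model

### A. System and Attack Model

*1) Plant.* The state and the received measurement are
$$
x_t=f(x_{t-1})+Bu_{t-1}+\sigma w_t,\qquad y_t=x_t+\sigma Dv_t+a_t. \tag{1}
$$
Here $x_t\in\mathbb R^n$, $\sigma>0$, and $a_t$ is the attack. The noises $\xi_t=(w_t,v_t)$ are i.i.d. $\mathcal N(0,I_{2n})$, and $D$ is any $n\times n$ matrix. All signals vanish for $t<0$.

We assume $f(x)=Ax+g(x)$, where $g$ is Lipschitz, $g(0)=0$ and $G=\sup\|g\|<\infty$. The matrix $A$ has an eigenvalue $\lambda$ with $|\lambda|>1$, and we fix a unit vector $\ell$ with $\ell^*A=\lambda\ell^*$.

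We call $g$ *flat at infinity* if $g(x+e)-g(x)\to0$ as $\|x\|\to\infty$, uniformly for $e$ in bounded sets. Examples are any $g$ with a limit at infinity, and scalar saturations.

*2) Control Unit.* The controller is $\chi_t=f_c(\chi_{t-1},y_t)$, $u_t=h_c(\chi_t,y_t)$, where $f_c,h_c$ are Lipschitz and vanish at the origin. The loop with $a=0$ is called *nominal*. Its state $X_t=(x_t,\chi_t,u_t)$ obeys $X_t=\Phi(X_{t-1},\sigma\xi_t)$, and we assume that this system is GIES.

*3) Attack Model.* An attack is any process $a$ such that $\xi_{t+1}$ is independent of $(\xi^t,a^t)$ for every $t$. This includes all causal, adaptive and randomized strategies, with full knowledge of the model.

*4) Intrusion Detector.* A detector is any test based on $y^t$, which also determines $\chi^t$ and $u^t$. We will use the residual $r_t=\sigma^{-1}(y_t-Ay_{t-1}-Bu_{t-1})$. By (1),
$$
\sigma r_t=a_t-Aa_{t-1}+g(x_{t-1})+\sigma(N\xi)_t,\qquad N(\zeta)=\begin{bmatrix}I&(I-\zeta A)D\end{bmatrix}. \tag{2}
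$$

### B. The Nominal Loop

**Lemma 1.** *In the nominal loop, let $Y$ be the output of a stable finite-dimensional linear filter driven by $(X,\sigma\xi)$.*

*(a) For every input sequence, $\|X_t\|\le C\sigma\sum_{j=0}^t\rho^j\|\xi_{t-j}\|$, with $C$ independent of $\sigma$.*

*(b) The empirical autocovariances of $Y$ converge almost surely to constants.*

*(c) Suppose $f,f_c,h_c$ are differentiable at the origin. Then the linearized loop is stable, and its output $Y^0$ at unit noise level satisfies $\sup_t\mathbb E\|Y_t/\sigma-Y^0_t\|^2\to0$ as $\sigma\to0$. The limits in (b), divided by $\sigma^2$, tend to those of $Y^0$.*

*Proof.* Appending the filter state and output to $X$ preserves the Lipschitz and GIES properties, so take $Y=X$. Extend $\xi$ to a two-sided i.i.d. sequence. Let $X_t^{(k)}$ be the state obtained from rest using only the last $k$ inputs. Then
$$
\|X_t^{(k+1)}-X_t^{(k)}\|\le C\sigma\rho^k\|\xi_{t-k}\|.
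$$
Since $X_t=X_t^{(t+1)}$, this gives (a). The limit $X^{(\infty)}_t$ is stationary, ergodic and square integrable. Moreover, $X_t-X_t^{(\infty)}\to0$ exponentially, which gives (b).

For (c), differentiating the GIES inequality at the origin gives stability. For fixed $k$, $X^{(k)}_t/\sigma$ converges to its linearization by the chain rule. The displayed bound gives dominated convergence and controls the tail in $k$, uniformly in $t$ and $\sigma$. ∎

## IV. Formalizing Information Requirements of Stealthy Attacks

We use the stealthiness notion of [1], written in terms of total variation.

**Definition 2.** An attack is *$\epsilon$-stealthy* if, for every $T$, the attacked and nominal laws of $y^T$ are within total variation distance $\epsilon$. It is *strictly stealthy* if $\epsilon=0$.

Finite-horizon events approximate all events. Hence, any almost sure property of the nominal $y$ holds with probability at least $1-\epsilon$ under an $\epsilon$-stealthy attack.

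### A. Formalizing Attack Goal and Cost

Gaussian noise alone eventually carries the state across any fixed level, so we require divergence.

**Definition 3.** An attack is *destabilizing* if $\|x_t\|\to\infty$ almost surely. Its *information rate* is
$$
\mathcal I(a)=\limsup_{T\to\infty}T^{-1}I(\xi^T;a^T).
$$
For $0\le\epsilon<1$, $R_\sigma(\epsilon)$ is the infimum of $\mathcal I(a)$ over $\epsilon$-stealthy destabilizing attacks.

To interpret this quantity, let an eavesdropper observe $(x_t,v_t)$ and send prefix-free messages to an injector, with which it shares a random seed. If the injector computes $a$ from the messages and the seed, data processing shows that the mean message rate is at least $\mathcal I(a)$.

Conversely, causality gives $I(\xi^T;a^T)=\sum_{t\le T}I(\xi^t;a_t\mid a^{t-1})$. By (F4) at each step and Jensen's inequality, an attack with information rate $i$ bits can be implemented exactly, without delay, using at most
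$$
i+\log_2(i+1)+5 \tag{3}
$$
bits per sample on average.

**Remark 1.** This interpretation concerns signals that are added to the measurements. An attacker who can physically discard and replace the measurements can report a simulation without eavesdropping.

Both of our lower bounds rest on the next lemma.

**Lemma 2.** *Suppose $\mathbb E\exp\Lambda_T(\xi^T,\alpha)\le1$ for every $T$ and every deterministic sequence $\alpha$. If an attack satisfies $\liminf_T\Lambda_T(\xi^T,a^T)/T\ge c$ with probability at least $1-\epsilon$, then $\mathcal I(a)\ge(1-\epsilon)c$.*

*Proof.* Let $\Lambda_T^+=\max(\Lambda_T,0)$. Since $e^{\Lambda_T^+}\le1+e^{\Lambda_T}$, (F1) gives $I(\xi^T;a^T)\ge\mathbb E\Lambda_T^+-\log2$. Divide by $T$ and apply Fatou's lemma. ∎

## V. Data-Rate Analysis of Stealthy Attacks on Nonlinear Systems

The assumptions of Section III hold throughout this section.

### A. A Finite Rate Is Sufficient

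Let $\mathcal Q$ be the set of real $n\times2n$ matrix polynomials $Q(\zeta)$ with $q:=\max_{|\zeta|=1}\|Q(\zeta)\|<1$. Let $\mathbf Q$ be the lower triangular Toeplitz operator of $Q$. Put $\nu=\mathbf Q\xi+\nu'$, where $\nu'$ is an independent centered Gaussian sequence with covariance $I-\mathbf Q\mathbf Q^\top$. Then $\nu$ is i.i.d. $\mathcal N(0,I)$.

A *$Q$-attack* draws $y_t$ from $(y^{t-1},\nu_t)$ and fresh private randomness, in any way that gives $y_t$ its nominal conditional law given $y^{t-1}$. It then injects $a_t=y_t-x_t-\sigma Dv_t$.

**Lemma 3.** *Every $Q$-attack is strictly stealthy and destabilizing, and*
$$
I(\xi^T;a^T)\le h(a^T)-h(y^T)+I(\xi^T;\nu^T). \tag{4}
$$

*Proof.* Causality and stealthiness hold by construction. Given $\xi$, the map $y\mapsto a$ is a shear. Thus $h(a^T\mid\xi^T)=h(y^T)-I(\xi^T;y^T)$, and data processing gives (4).

Since $\|\mathbf Q\|\le q$, we can realize the joint law with $\xi=\xi^\circ+\sqrt{1-q^2}\,\xi^\dagger$. Here $\xi^\circ$ has covariance $q^2I$, and $\xi^\dagger$ is standard Gaussian and independent of $(y,\xi^\circ)$. Set $\sigma'=\sigma\sqrt{1-q^2}$ and
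$$
z_t=\ell^*x_t+\sum_{j\ge1}\lambda^{-j}\ell^*(Bu_{t+j-1}+\sigma w^\circ_{t+j}).
$$
The series converges absolutely almost surely by Lemma 1(a), and
$$
z_t=\lambda z_{t-1}+\ell^*g(x_{t-1})+\sigma'\ell^*w_t^\dagger .
$$
Hence $z_\infty=\lim\lambda^{-t}z_t=\lim\lambda^{-t}\ell^*x_t$ exists.

Let $\mathcal G_t$ be generated by all of $(y,\xi^\circ)$ and by $\xi^\dagger_0,\dots,\xi_t^\dagger$. With $M=2(G+\sigma')/(|\lambda|-1)$, we have $\mathbb E[|\lambda^tz_\infty-z_t|\mid\mathcal G_t]\le M/2$. So on $\{|z_t|>M\}$, the limit is nonzero with conditional probability at least $1/2$. By symmetry of $w^\dagger_t$,
$$
\mathbb P(|z_t|>M\mid\mathcal G_{t-1})\ge\tfrac12\mathbb P(\sigma'|\ell^*w_0^\dagger|>M)>0.
$$
Therefore $\mathbb P(z_\infty\ne0\mid\mathcal G_t)$ is bounded below by a positive constant. Lévy's zero–one law gives $z_\infty\ne0$ almost surely. ∎

**Theorem 1.** *Let $m^2=n+\|D\|_F^2+\|AD\|_F^2$. There is a strictly stealthy destabilizing attack with*
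$$
\mathcal I(a)\le n\log\frac{2(G/\sigma+m)}{\sqrt n}.
$$
*Moreover, $R_\sigma(\epsilon)\le(1-\epsilon)R_\sigma(0)$.*

*Proof.* Take $Q=0$. By (2), the nominal $\sigma r_t$ has $L^2$ norm at most $G+\sigma m$. The attacked residual has the same law, so $a_t-Aa_{t-1}$ has $L^2$ norm at most $2(G+\sigma m)$. Consequently,
$$
\frac{h(a^T)}{T+1}\le\frac n2\log\frac{2\pi e\cdot4(G+\sigma m)^2}{n}.
$$
Also $h(y_t\mid y^{t-1})\ge h(\sigma w_t)$, so (4) gives the first claim.

For any attack, put $s_t=-a_t$ and define the fake state $e_t=x_t-s_t$. It satisfies $y_t=e_t+\sigma Dv_t$ and
$$
e_{t+1}=f(e_t)+Bu_t+\sigma w_{t+1}+d_t(e_t),\qquad d_t(e)=f(s_t+e)-f(e)-s_{t+1}. \tag{5}
$$
Consider the deterministic attack $a_t=A^ta_0$ with $\ell^*a_0\ne0$. Here $\|d_t\|\le2G$, so $e_t=o(t)$ almost surely by Lemma 1(a), and the attack is destabilizing. Use it with probability $\epsilon$, and otherwise use any strictly stealthy destabilizing attack $a'$. The mixture is $\epsilon$-stealthy and has rate at most $(1-\epsilon)\mathcal I(a')$. ∎

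**Remark 2.** If $g\equiv0$, the deterministic attack above affects $y$ only by shifting $w_0$ by $a_0/\sigma$. Taking $a_0$ small gives $R_\sigma(\epsilon)=0$ for every $\epsilon>0$. This is the LTI attack of [1].

### B. A Positive Rate Is Necessary

By (5), the function $d_t$ measures how far the fake state departs from the true dynamics. For any sequence $s$, call time $t$ *$\eta$-quiet* if $\|d_t(e)\|\le\eta$ whenever $\|e\|\le1/\eta$, and *$\eta$-loud* otherwise. Say that $s$ *escapes* if the times it spends in each bounded set have density zero.

**Definition 4.** The map $f$ is *rigid* if for every $M$ there is $\eta>0$ with the following property. Whenever $s$ escapes and $s_{t+1}-As_t$ has power at most $M$, the $\eta$-loud times have lower density at least $\eta$.

**Lemma 4.** *Let $g\not\equiv0$. Then $f$ is rigid for Lebesgue-almost every $A$. If $g$ is flat at infinity, then $f$ is rigid for every $A$.*

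*Proof.* If $g$ is flat, choose $e$ with $g(e)\ne0$. Then $d_t(e)-d_t(0)$ is close to $-g(e)$ whenever $\|s_t\|$ is large. For a fixed small $\eta$, the loud times therefore have density one. We now treat general $g$.

*Step 1: approximate periods are separated.* The periods of $g$ form a closed subgroup of $\mathbb R^n$. Let $\Pi\ne0$ be the orthogonal projection whose kernel is the largest subspace in this group, so that $g=g\circ\Pi$. The periods in the range of $\Pi$ form a discrete group. Choose $\delta_0>0$ smaller than the length of each of its nonzero elements.

At an $\eta$-quiet time, $s_t$ belongs to
$$
\mathcal P_\eta=\{s:\|g(s+e)-g(s)-g(e)\|\le2\eta\text{ for all }\|e\|\le1/\eta\}.
$$
For every $\theta>0$ and all sufficiently small $\eta$,
$$
s,s'\in\mathcal P_\eta,\quad\|\Pi(s-s')\|\le\delta_0\quad\Longrightarrow\quad\|\Pi(s-s')\|\le\theta. \tag{6}
$$
Otherwise, take counterexamples with $\eta\to0$ and $\Pi(s-s')\to\bar s$, where $\theta\le\|\bar s\|\le\delta_0$. The identity $g(s+e)=g(s'+\Pi(s-s')+e)$ shows in the limit that $g(\bar s+e)-g(e)$ is constant in $e$. Since $g$ is bounded, the constant is zero. This contradicts the choice of $\delta_0$.

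*Step 2: the recent past predicts the next value.* Take two pairs $(A,s)$ and $(A',s')$ with $\|A\|,\|A'\|\le b$ and $\|A-A'\|\le\theta\le1$. Put $z=\Pi s$ and $z'=\Pi s'$. Suppose $\|z_j-z_j'\|\le\theta$ for $t-2n\le j<t$, and set
$$
E=\sum_{j=t-2n}^{t-1}\big(\|d_j(0)\|+\|d'_j(0)\|\big).
$$
We claim that
$$
\|z_t-z_t'\|\le C_1(\theta+E), \tag{7}
$$
where $C_1$ and the constants in this step depend only on $n,b,g$.

Let $p,p'$ be the characteristic polynomials of $A,A'$, and let $U$ be the forward shift. Since $s_{j+1}=As_j+g(z_j)-d_j(0)$, the Cayley–Hamilton theorem gives
$$
(p(U)z)_j=\sum_{i=0}^{n-1}\Pi H_i(A)\big(g(z_{j+i})-d_{j+i}(0)\big), \tag{8}
$$
where the matrices $H_i(A)$ are polynomial in the entries of $A$. The polynomial $\tilde p=p-p'$ has degree less than $n$ and coefficients $O(\theta)$. Subtracting the two versions of (8) yields
$$
(\tilde p(U)z)_j=(p'(U)(z'-z))_j+O(\theta+E),\qquad t-2n\le j\le t-n. \tag{9}
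$$
Thus $(\tilde p(U)z)_j=O(\theta+E)$ for $t-2n\le j<t-n$. Applying $\tilde p(U)$ to (8) also gives $(p(U)\tilde p(U)z)_{t-2n}=O(\theta+E)$. Since $p$ is monic, it follows that $(\tilde p(U)z)_{t-n}=O(\theta+E)$. Now (9) at $j=t-n$ proves (7).

*Step 3: reduction to finite sequences.* Discard the null set of $A$ that have an eigenvalue on the unit circle or for which $(\Pi,A)$ is unobservable.

Suppose $s$ escapes and $s_{t+1}-As_t$ has finite power. Solving the stable part forward and the unstable part backward gives $s_t=A^ts_*+\tilde s_t$. Here $\tilde s$ has finite power and $s_*$ lies in the unstable subspace. Escape forces $s_*\ne0$. By observability, there is a rational $\gamma>0$, depending only on $A$, such that for all large $T$,
$$
\max_{T-n\le j<T}\|\Pi s_j\|\ge e^{\gamma T}. \tag{10}
$$

Fix integers $b,M$ and a rational $\gamma>0$. Call $(A,s^T)$ a *witness* if:

- $\|A\|\le b$, $\|s_0\|\le T$, and (10) holds;
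- $\sum_{t<T}\|d_t(0)\|^2\le MT$;
- at most $\eta T$ times $t<T$ are $\eta$-loud.

If $f$ is not rigid, then for some $(b,M,\gamma)$ and every $\eta$, the matrix $A$ has witnesses for infinitely many $T$. There are countably many triples. It therefore suffices to find, for each triple, one $\eta$ for which such matrices form a null set.

*Step 4: counting witnesses.* Fix $\theta\le1$ with $2C_1\theta\le\delta_0$. Take $\eta\le\theta/(4n)$ small enough for (6). Set $k_t=0$ at quiet times and $k_t=1+\lceil\|d_t(0)\|\rceil$ at loud times. By Cauchy–Schwarz,
$$
\sum_{t<T}k_t\le\eta'T,\qquad\eta'=2\eta+\sqrt{\eta M}.
$$
Mark time $t$ if $t<2n$, if $t=T$, or if $[t-2n,t]$ contains a loud time. Use grids with cells of diameter at most $\theta$. The *code* of a witness consists of the cell of $A$, the sequence $k$, and the cells of $z_t$ at marked times.

If two codes agree in the cell of $A$, in $k$, and in the marked cells up to time $t$, then $\|z_j-z_j'\|\le\theta$ for all $j\le t$. This is immediate at marked times. At unmarked times it follows by induction from (7) and (6), since $E\le4n\eta\le\theta$.

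Consequently, (7) leaves at most $C_\theta(1+\sum_{j=1}^{2n}k_{t-j})^n$ possible cells at a marked time $t\ge2n$, given the preceding data. The cell of $A$ and the first $2n$ cells have polynomially many possibilities in $T$. The number of codes is therefore at most
$$
T^{O(1)}\binom{T+\lfloor\eta'T\rfloor}{T}\,C_\theta^{(2n+1)(\eta T+1)}\,e^{2n^2\eta'T}.
$$
For small enough $\eta$, this is at most $e^{\gamma T/2}$ for all large $T$.

Fix one witness with a given code. For any other witness with that code, (9) gives $\|(\tilde p(U)z)_{T-n}\|=O(\sqrt T)$. By (10), the coefficients of $p'$ lie in a bounded slab of width $O(\sqrt Te^{-\gamma T})$. Thus, the characteristic polynomials of all witnesses lie in a set of measure $O(\sqrt Te^{-\gamma T/2})$.

By Borel–Cantelli, the polynomials that occur for infinitely many $T$ form a null set. Its preimage under $A\mapsto p$ is null, because this polynomial map is a submersion outside a proper algebraic set. ∎

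**Theorem 2.** *Let $g\not\equiv0$, and let $A$ lie outside a Lebesgue-null set that depends only on $g$ and is empty if $g$ is flat at infinity. For every $B,D,\sigma$ and controller as in Section III, there is $c_0>0$ such that*
$$
R_\sigma(\epsilon)\ge(1-\epsilon)c_0\qquad\text{for all }0\le\epsilon<1.
$$

*Proof.* By Lemma 4, we may assume that $f$ is rigid. Consider an $\epsilon$-stealthy destabilizing attack.

*Step 1: many times are exposed.* Put $\bar e_t=e_t-\sigma w_t$. Work on the event that $(y,u)$ has its nominal power. By (1) and (2), the sequences $e_t$, $\bar e_t$ and $s_{t+1}-As_t$ then almost surely have power at most a constant $M$ determined by the system. Since $\|x_t\|\to\infty$, the sequence $s=x-e$ escapes.

Take $\eta$ from Definition 4 and let $M'=2\sqrt{M/\eta}$. Let $\mathbf 1_t$ indicate that $t$ is *exposed*, meaning that it is $\eta$-loud, $\|\bar e_t\|\le M'$ and $\|s_{t+1}-As_t\|\le M'$. By Chebyshev's inequality, exposed times have lower density at least $\eta/2$ on this event.

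*Step 2: a bounded test statistic.* In this step, regard $a$ as an arbitrary deterministic sequence. Then $\bar e_t$ and $\mathbf 1_t$ are functions of $\xi^{t-1}$. Set
$$
\omega=\frac1{M'+2G},\qquad H(d)=\sum_{k=1}^n\big(1-\cos(\omega d^{(k)})\big),
$$
where $d^{(k)}$ is the $k$th coordinate.

At an exposed time, $\omega\|d_t(e)\|\le1$ for all $e$, so $H(d_t(e))\ge\omega^2\|d_t(e)\|^2/3$. The functions $d_t$ have a common Lipschitz constant. Thus $\|d_t\|\ge\eta/2$ on a ball of fixed radius whose center has norm at most $1/\eta$. Given $\xi^{t-1}$, the vector $e_t\sim\mathcal N(\bar e_t,\sigma^2I)$ hits this ball with probability bounded below. Hence, for some $\mu>0$ independent of $a$ and $t$,
$$
\mathbb E[H(d_t(e_t))\mid\xi^{t-1}]\ge\mu\mathbf 1_t. \tag{11}
$$

Let $\tau=\mu\eta/8$. There are bounded functions $\varphi_k$ with
$$
\sup_e\big|\mathbb E\varphi_k(e+\sigma Dv_0)-\exp(-\mathrm i\omega f^{(k)}(e))\big|\le\tau/n.
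$$
To construct them, note that $\exp(-\mathrm i\omega f^{(k)})$ is bounded and Lipschitz. It is therefore uniformly approximated by its convolution with a suitably scaled Schwartz function $\psi$ of integral one and compactly supported Fourier transform. Dividing $\hat\psi$ by the characteristic function of $\sigma Dv_0$ gives the transform of an integrable function $\psi_1$. Take $\varphi_k=\exp(-\mathrm i\omega f^{(k)})*\psi_1$.

Define
$$
\Psi_t=\sum_{k=1}^n\left(1-\operatorname{Re}\frac{\exp\big(\mathrm i\omega(y_{t+1}-Bu_t)^{(k)}\big)\,\varphi_k(y_t)}{\mathbb E\exp\big(\mathrm i\omega\sigma(w_0+Dv_0)^{(k)}\big)}\right).
$$
This statistic depends only on $y$, and $|\Psi_t|\le C$ for a constant $C$. By (5),
$$
y_{t+1}-Bu_t=f(e_t)+d_t(e_t)+\sigma(w_{t+1}+Dv_{t+1}),
$$
which does not involve $v_t$. Averaging over $v_t$ and $\xi_{t+1}$ gives
$$
\big|\mathbb E[\Psi_t\mid\xi^{t-1},w_t]-H(d_t(e_t))\big|\le\tau. \tag{12}
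$$

The variables $\Psi_t-\mathbb E[\Psi_t\mid\xi^{t-1}]$ are bounded martingale differences along the even times, and also along the odd times. Apply Hoeffding's lemma to each family and combine them by Cauchy–Schwarz. With (11) and (12), this shows that for every $\beta>0$,
$$
\Lambda_T=\beta\sum_{t<T}(\mu\mathbf 1_t-\tau-\Psi_t)-\beta^2C^2T
$$
satisfies $\mathbb Ee^{\Lambda_T}\le1$ for every deterministic $a$.

*Step 3: return to the actual attack.* In the nominal loop $d_t=0$, so (12) and the martingale strong law give $\limsup_TT^{-1}\sum_{t<T}\Psi_t\le\tau$ almost surely. Under the attack, this property and the event of Step 1 hold together with probability at least $1-\epsilon$. When they do,
$$
\liminf_T\Lambda_T/T\ge\beta\mu\eta/4-\beta^2C^2=:c_0.
$$
This is positive for small $\beta$, and Lemma 2 completes the proof. ∎

**Remark 3.** Some exceptional set is unavoidable. For $f(x)=2x+\frac12\sin x$, start the attack $a_t=2\pi\,2^{t-t_0}$ at a time $t_0$ uniform on $\{1,\dots,k\}$. By (5), its only effect on $y$ is to shift one randomly located noise sample. The $\chi^2$ divergence from the nominal law is at most $(e^{4\pi^2/\sigma^2}-1)/k$. Hence $R_\sigma(\epsilon)=0$ for every $\epsilon>0$.

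### C. The Optimal Rate at Small Noise

Assume now that $f,f_c,h_c$ are differentiable at the origin, and let $A_0=f'(0)$. The steady-state Kalman predictor for the linearized plant is given by
$$
P=A_0PA_0^\top-K\Sigma K^\top+I,\qquad\Sigma=P+DD^\top,\qquad K=A_0P\Sigma^{-1},
$$
with $P\succeq I$ and $A_0-K$ stable. From the received data, compute
$$
\hat x_{t+1}=A_0\hat x_t+Bu_t+K(y_t-\hat x_t),\qquad\hat\nu_t=\sigma^{-1}\Sigma^{-1/2}(y_t-\hat x_t),\qquad \hat x_0=0.
$$
With the linearized controller, these equations describe the linearized closed loop driven by $\hat\nu$. Let $F(\zeta)$ be its stable transfer function from $\hat\nu$ to $r$. Define
$$
S_Q=FF^*+NN^*-FQN^*-NQ^*F^*,
$$
$$
J(Q)=\frac12\oint\log\frac{\det S_Q}{\det\Sigma\,\det(I-QQ^*)},\qquad\mathcal R=\inf_{Q\in\mathcal Q}J(Q). \tag{13}
$$
The integral is finite because $S_Q\succeq(1-q)NN^*\succeq(1-q)I$.

**Theorem 3.** *Suppose $g$ is flat at infinity and $f,f_c,h_c$ are differentiable at the origin. Then $J$ is convex and, for every $0\le\epsilon<1$,*
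$$
\lim_{\sigma\to0}R_\sigma(\epsilon)=(1-\epsilon)\mathcal R.
$$

*Proof.* Put $c_t=\sigma^{-1}(a_t+f(-a_{t-1}))$, which depends on the attack alone. By (2),
$$
c=r-N\xi-b,\qquad b_t=\sigma^{-1}\big(g(x_{t-1})-g(x_{t-1}-e_{t-1})\big). \tag{14}
$$
For fixed $\sigma$, the sequence $b$ is bounded. It has zero power whenever $\|x_t\|\to\infty$ and $e$ has finite power. Indeed, flatness handles the times with $\|e_t\|\le M$, and the remaining times have upper density $O(M^{-2})$.

*Step 1: a lower bound at fixed $\sigma$.* Let $Z_t=(\hat\nu_t,v_t)$. For deterministic $a$, $\hat\nu_t$ equals $\Sigma^{-1/2}(w_t+Dv_t)$ plus a function of $\xi^{t-1}$. Thus $\xi^T\mapsto Z^T$ is a bijection that multiplies volume by $(\det\Sigma)^{-(T+1)/2}$.

A *predictor* $\pi$ consists of a matrix $V\succ0$ and finitely many matrices defining the errors
$$
E_t=Z_t-\sum_{j=1}^kL_jZ_{t-j}-\sum_{|j|\le k}L_j'c_{t-j}.
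$$
At horizon $T$, samples outside $[0,T]$ are replaced by zero. Set
$$
\Lambda_T^\pi=\frac12\sum_{t\le T}\big(\|\xi_t\|^2-E_t^\top V^{-1}E_t-\log\det V-\log\det\Sigma\big).
$$
Changing variables from $\xi$ to $Z$, and then to $E$, gives $\mathbb Ee^{\Lambda_T^\pi}=1$ for deterministic $a$. Enumerate the predictors with rational entries as $\pi_1,\pi_2,\dots$, and let $\Lambda_T=\log\sum_i2^{-i}\exp\Lambda_T^{\pi_i}$. This satisfies the moment hypothesis of Lemma 2.

Let $\mathcal K_\sigma$ be the set of autocovariance sequences $\Gamma$ of stationary triples $(\xi,\hat\nu,r)$ such that:

- $\xi$ is white with identity covariance;
- $(\hat\nu,r)$ has the nominal autocovariances of Lemma 1(b);
- $\xi_t$ is uncorrelated with $\hat\nu_j$ for $j<t$.

Consider an $\epsilon$-stealthy destabilizing attack. With probability at least $1-\epsilon$, the empirical autocovariances of $(y,\hat\nu,r)$ have their nominal limits. On this event, $b$ almost surely has zero power, and the empirical autocovariances of $(\xi,\hat\nu,r)$ are bounded with all limit points in $\mathcal K_\sigma$. The third condition follows from causality and the strong law for martingale transforms.

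Along a subsequence with limit $\Gamma$, the ratio $\Lambda_T^\pi/T$ tends to
$$
n-\tfrac12\operatorname{tr}(V^{-1}\operatorname{Cov}_\Gamma E_0)-\tfrac12\log\det V-\tfrac12\log\det\Sigma, \tag{15}
$$
where $c=r-N\xi$. The boundary terms vanish because $\|Z_t\|^2+\|c_t\|^2=o(t)$.

Let $\mathcal J(\Gamma)$ be the supremum of (15) over predictors. Rational predictors suffice by continuity. Every subsequence of horizons has a further subsequence with some limit $\Gamma$, so $\liminf_T\Lambda_T/T\ge\inf_{\mathcal K_\sigma}\mathcal J$. Lemma 2 gives
$$
R_\sigma(\epsilon)\ge(1-\epsilon)\inf_{\mathcal K_\sigma}\mathcal J. \tag{16}
$$

*Step 2: the limit of the lower bound.* Each function (15) is affine in finitely many entries of $\Gamma$. Hence $\mathcal J$ is convex and lower semicontinuous under entrywise convergence.

By Lemma 1(c), the nominal autocovariances of $(\hat\nu,r)$ tend to those of $(\nu,F\nu)$, with $\nu$ standard white. Define $\mathcal K_0$ using these limits. Compactness gives
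$$
\liminf_{\sigma\to0}\inf_{\mathcal K_\sigma}\mathcal J\ge\inf_{\mathcal K_0}\mathcal J.
$$
An element of $\mathcal K_0$ is determined, affinely, by $Q(\zeta)=\sum_{j\ge0}\mathbb E[\nu_j\xi_0^\top]\zeta^j$. Since both sequences are standard white, $Q$ lies in the closed unit ball of $H^\infty$. We write $\mathcal J(Q)$ for the corresponding value.

Suppose first that $\|Q\|_\infty<1$. Optimizing (15) gives $\mathcal J(Q)=-\frac12\log(\det\Omega\det\Sigma)$. Here $\Omega$ is the error covariance for linearly predicting $Z_0$ from the past of $Z$ and all of $c$.

The filter $(\nu,v,w)\mapsto(\nu,v,c)$ is block triangular with determinant $\pm1$. So the spectral density of $(Z,c)$ is bounded, uniformly positive definite, and has determinant $\det(I-QQ^*)$. The spectral density of $c$ is $S_Q$. Applying (F3) to the part of $Z$ orthogonal to all of $c$, whose density is the Schur complement, gives
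$$
\log\det\Omega=\oint\log\frac{\det(I-QQ^*)}{\det S_Q}.
$$
Thus $\mathcal J(Q)=J(Q)$, and in particular $J$ is convex.

The Fejér means of $Q$ are polynomials of norm at most $\|Q\|_\infty$ that converge to $Q$ almost everywhere. Hence $J(Q)\ge\mathcal R$ by bounded convergence. If $\|Q\|_\infty=1$, use
$$
\mathcal R\le\mathcal J(\theta Q)\le\theta\mathcal J(Q)+(1-\theta)J(0)
$$
and let $\theta\uparrow1$. With (16), this proves $\liminf_{\sigma\to0}R_\sigma(\epsilon)\ge(1-\epsilon)\mathcal R$.

*Step 3: a matching attack.* Fix $Q\in\mathcal Q$. Given $y^{t-1}$, choosing $y_t$ is equivalent to choosing $\hat\nu_t$. Use the $Q$-attack that couples the nominal conditional law of $\hat\nu_t$ to $\nu_t$ with least mean squared distance. By (F2) and the chain rule,
$$
\sum_{t\le T}\mathbb E\|\hat\nu_t-\nu_t\|^2\le2\Delta_T,\qquad\Delta_T=KL\big(\operatorname{law}(\hat\nu^T)\,\|\,\mathcal N(0,I)\big). \tag{17}
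$$
Below, $o(1)$ denotes a quantity that vanishes when first $T\to\infty$ and then $\sigma\to0$.

Compare the nominal plant with the linear plant $A_0$, run with the same controller and with $x_0\sim\mathcal N(0,\sigma^2P)$. For the latter, $\hat\nu$ is exactly i.i.d. standard Gaussian. Data processing and the chain rule give
$$
\Delta_T\le KL\big(\mathcal N(0,I)\|\mathcal N(0,P)\big)+\frac1{2\sigma^2}\sum_{t<T}\mathbb E_{\rm nom}\|f(x_t)-A_0x_t\|^2=T\,o(1).
$$
The last equality follows from differentiability, Lemma 1(a) and dominated convergence.

We have $h(\hat\nu^T)=\frac12\sum_{t\le T}(n\log2\pi+\mathbb E\|\hat\nu_t\|^2)-\Delta_T$. Together with (17), this yields
$$
h(y^T)/T=n\log\sigma+\tfrac12\log\det(2\pi e\Sigma)+o(1). \tag{18}
$$

Next, (14) gives
$$
c-(F\nu-N\xi)=(r-F\hat\nu)+F(\hat\nu-\nu)-b.
$$
Each term on the right has time-averaged mean square $o(1)$. For the first, use Lemma 1(c) and strict stealthiness. For the second, use (17). For the third, use Lemma 3 and bounded convergence.

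The process $F\nu-N\xi$ is asymptotically stationary with spectral density $S_Q$. Subtract from $c_t$ a fixed finite-order linear prediction, which is a shear. Bound the entropy of the result by that of independent Gaussians with its time-averaged second moment. Take both limits, and then optimize the prediction using (F3). This gives
$$
\limsup_{\sigma\to0}\limsup_{T\to\infty}\frac{h(c^T)}T\le\frac12\oint\log\det(2\pi eS_Q). \tag{19}
$$

Finally, $I(\xi^T;\nu^T)=-\frac12\log\det(I-\mathbf Q_T\mathbf Q_T^\top)$, where $\mathbf Q_T$ is the finite section of $\mathbf Q$. The matrix $\mathbf Q_T\mathbf Q_T^\top$ is dominated by the Toeplitz section of $QQ^*$. So (F3) gives
$$
\limsup_T I(\xi^T;\nu^T)/T\le-\tfrac12\oint\log\det(I-QQ^*). \tag{20}
$$
Since $h(a^T)=h(c^T)+(T+1)n\log\sigma$, substituting (18)–(20) into (4) gives $\limsup_{\sigma\to0}R_\sigma(0)\le J(Q)$. Take the infimum over $Q$ and apply the last claim of Theorem 1. ∎

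Intuitively, the escaped plant fluctuates according to $A$, while the detector expects fluctuations governed by $A_0$. Formula (13) is the cost of causally converting one into the other. It depends on the nonlinearity only through $A_0-A$.

## VI. Case Study

Consider the scalar system with $B=1$, $D=0$ and
$$
f(x)=\lambda x+\delta\tanh x,\qquad u_t=-f(y_t),\qquad\lambda>1,\ \delta>0.
$$
The loop is deadbeat and $f'\ge\lambda$. Thus, the closed loop is incrementally stable and the plant is incrementally unstable, as required in [1]. Here $\Sigma=1$, $N=[1\ \ 0]$ and $F=1+\delta\zeta$.

**Corollary 1.** *For this system, $\mathcal R$ does not depend on $\lambda$, and*
$$
\oint\log\max\{1,|1+\delta\zeta|\}\ \le\ \mathcal R\ \le\ \operatorname{arcsinh}(\delta/2).
$$

*Proof.* None of $\Sigma,N,F$ involves $\lambda$. For $Q=[Q_1\ \ Q_2]$,
$$
S_Q=|F-\bar Q_1|^2+(1-|Q_1|^2)=|1-FQ_1|^2+|F|^2(1-|Q_1|^2).
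$$
Hence $S_Q/(1-QQ^*)\ge\max\{1,|F|^2\}$, which gives the lower bound.

For the upper bound, take the constant $Q=[q\ \ 0]$ with $q\in(0,1)$ and $q+q^{-1}=2+\delta^2$. Then $\oint S_Q=q^{-1}-q$. Jensen's inequality gives $J(Q)\le-\frac12\log q=\operatorname{arcsinh}(\delta/2)$. ∎

The lower bound has the form of the Bode-like bounds in [9]. For a weak nonlinearity, the corollary gives $\delta/\pi-O(\delta^2)\le\mathcal R\le\delta/2$, so the cost is of first order in $\delta$. For $\delta\ge1$, it gives
$$
\log\delta\le\mathcal R\le\log\delta+\delta^{-2}.
$$
At $\delta=10$, the limiting information rate lies between $3.32$ and $3.34$ bits per sample. Since $\lambda$ is free, the attacker's rate can be arbitrarily larger or smaller than the rate $\log\lambda$ needed to stabilize the linear part.

## VII. Conclusion and Future Work

We have quantified the state access needed for stealthy additive attacks on unstable plants with bounded Lipschitz nonlinearities, full-state sensing and a GIES closed loop. A finite rate always suffices for strict stealthiness. For each nonconstant nonlinearity and almost every linear part, zero rate suffices for no $\epsilon<1$. Under flatness at infinity and differentiability at the origin, (13) gives the exact small-noise information rate.

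Several questions remain open. We have not determined the exact rate at a fixed noise level, or closed the coding gap in (3). Our proofs also do not cover partial state measurements or unbounded nonlinearities.

## References

[1] A. Khazraei and M. Pajic, "Resiliency of nonlinear control systems to stealthy sensor attacks," arXiv:2204.03217, 2022.

[2] A. Khazraei and M. Pajic, "Vulnerability analysis of nonlinear control systems to stealthy false data injection attacks," arXiv:2310.04516, 2023.

[3] A. Khazraei, H. Pfister, and M. Pajic, "Attacks on perception-based control systems: Modeling and fundamental limits," arXiv:2206.07150, 2022.

[4] A. Teixeira, I. Shames, H. Sandberg, and K. H. Johansson, "A secure control framework for resource-limited adversaries," *Automatica*, 2015.

[5] Y. Mo and B. Sinopoli, "False data injection attacks in control systems," *First Workshop on Secure Control Systems*, 2010.

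[6] H. Kwon, H. Kawase, H. A. Nieves-Vazquez, K. Kogiso, and J. Ueda, "Perfectly undetectable false data injection attacks on encrypted bilateral teleoperation system based on dynamic symmetry and malleability," *ICRA*, 2025.

[7] R. Alisic and S. Amin, "How sensor attacks transfer across Lie groups," arXiv:2604.03461, 2026.

[8] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, 2004.

[9] N. C. Martins and M. A. Dahleh, "Feedback control in the presence of noisy channels: 'Bode-like' fundamental limitations of performance," *IEEE Trans. Autom. Control*, 2008.

[10] T. Tanaka, P. Mohajerin Esfahani, and S. K. Mitter, "LQG control with minimum directed information: Semidefinite programming approach," *IEEE Trans. Autom. Control*, 2018.

[11] N. Saldi, T. Linder, and S. Yüksel, "Output constrained lossy source coding with limited common randomness," *IEEE Trans. Inf. Theory*, 2015.

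[12] B. Satchidanandan and P. R. Kumar, "Dynamic watermarking: Active defense of networked cyber-physical systems," *Proc. IEEE*, 2017.

[13] Y. Peres, W. Schlag, and B. Solomyak, "Sixty years of Bernoulli convolutions," in *Fractal Geometry and Stochastics II*, 2000.

[14] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[15] N. Wiener and P. Masani, "The prediction theory of multivariate stochastic processes, I," *Acta Math.*, 1957.

[16] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, 2018.

[17] D. Angeli, "A Lyapunov approach to incremental stability properties," *IEEE Trans. Autom. Control*, 2002.
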